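\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\rpr}{r_{\parallel}}
\newcommand{\rpp}{r_{\perp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Optimal Spectral Regions of Validity for Lyapunov--Schmidt Reduction in Sigmoidal Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing estimates certify the Lyapunov--Schmidt reduction of Hopfield and firing rate networks on a ball around the bifurcation point. We obtain unbounded regions of validity, with no restriction on the eliminated coordinates. The main result concerns reduction along the consensus line, for networks with identical sigmoidal nodes, constant row sums and a positive left eigenvector. The reduction is valid whenever a spectral gain, multiplied by an explicit chord slope of the sigmoid, is less than one. For undirected networks with real weights, this is exactly the region common to all networks with a given spectrum, and the same inequality with the tangent slope is necessary. For $\tanh$ opinion dynamics on connected $k$-regular graphs with $\lambda_2\le k/2$, the region contains both consensus branches in their entirety, and the constant $1/2$ is optimal. We also give a principal minor test for general networks with monotone activations, and use it to carry the sufficient condition over to Erd\H{o}s--R\'enyi graphs of fixed edge density.
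\end{abstract}

\section{Introduction}

When the coupling gain of a network passes a critical value, an equilibrium can lose stability and give way to several new ones. This is how memories appear in neural models \cite{hopfield,wilson} and how a group leaves indecision in models of opinion formation \cite{gray,bizyaeva}.

We study such transitions in Hopfield and firing rate networks. They are usually classified by Lyapunov--Schmidt reduction \cite{gs}, which solves for all but a few coordinates in terms of the remaining ones. The reduced equation accounts for every equilibrium as long as this elimination has a unique outcome. Our question is how far from the bifurcation point that remains true.

Gupta, Bizyaeva and Banavar \cite{gupta24} gave explicit radii of validity, starting from the implicit function estimates of \cite{jindal}. The work closest to ours is \cite{gupta25}, which specializes these radii to the two network models and evaluates them on regular graphs. Second-order bounds followed in \cite{gupta26}, where their regular-graph form is shown to be contained in the first-order one. All these results certify balls. In a separate line of work, spectral gap conditions give global reductions of semilinear equations \cite{berger,calneto} and exclude disagreement equilibria in networks \cite{fontan,cluster}. Those conditions use the largest slope of the nonlinearity, and so they stop at the second bifurcation from the origin. We determine what the spectrum guarantees beyond that point.

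Section~\ref{sec:background} fixes notation and recalls the known bounds. Section~\ref{sec:general} gives a chord criterion that includes the bounds of \cite{gupta25,gupta26} and yields a global test for general networks. Section~\ref{sec:main} contains the main results: a sharp covariance inequality for sigmoids, and the resulting optimal region for consensus networks with identical nodes. Section~\ref{sec:application} treats opinion dynamics on regular graphs and on dense Erd\H{o}s--R\'enyi graphs, a family proposed for study in \cite{gupta25}. Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $\one$ for the all-one vector and $\one_U$ for the indicator of a node set $U$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For a $C^1$ map $f$, the \emph{chord slope} is
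\[
f[y,y']:=\int_0^1 Df\bigl(y'+\theta(y-y')\bigr)\,d\theta ,
\]
so that $f(y)-f(y')=f[y,y'](y-y')$ and $f[y,y]=Df(y)$.

A \emph{sigmoid} is a smooth bounded function $S:\R\to\R$ whose derivative is positive, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. It need not be odd. For real $m\ge2$ define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_m(a)&:=\max_{t\in\R}S[a-(m-1)t,\;a+t],\\
\kappa_\infty(a)&:=\max_{s\in\R}S[s,a].
\end{aligned}
\end{equation}
The maxima exist because these slopes are continuous, positive and tend to zero at infinity. Taking $t=0$ gives $S'(a)\le\kappa_m(a)$.

\begin{lemma}\label{lem:kappa}
Every sigmoid satisfies $(1-\frac1m)\kappa_\infty\le\kappa_m\le\kappa_\infty$. For $S=\tanh$, moreover:
\begin{enumerate}
\item[(i)] $\kappa_\infty(a)<2\tanh(a)/a$ for $a\ne0$, and $|a|\kappa_\infty(a)\to2$ as $|a|\to\infty$;
\item[(ii)] for $\mu\ge1$, the inequality $\mu\kappa_\infty(a)<1$ is equivalent to
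\begin{equation}\label{eq:closed}
|a|-\mu\tanh|a|>\sqrt{\mu(\mu-1)}-\arcosh\sqrt\mu .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The first slope in \eqref{eq:kappa} equals $(1-\frac1m)S[a-(m-1)t,a]+\frac1mS[a,a+t]$, which gives the comparison.

For (i) we may take $a>0$. If $s\ge0$, concavity gives $S[s,a]\le S[0,a]$. If $s<-a$, then $S[s,a]$ is an average of $S[0,a]$ and $S[0,|s|]\le S[0,a]$. If $-a\le s<0$, then $S[s,a]\le2S(a)/(a+|s|)<2S[0,a]$. The choice $s=-\sqrt a$ gives the limit.

For (ii) take $a\ge0$, and put $g(s)=s-\mu\tanh s$ and $c=\arcosh\sqrt\mu$. The inequality says that $g[s,a]>0$ for all $s$. Since $g'\le0$ on $[-c,c]$ and $g'>0$ elsewhere, this holds exactly when $g(a)>g(-c)$, which is \eqref{eq:closed}.
\end{proof}

\subsection{Lyapunov--Schmidt Reduction}

Let $\dot x=\Phi(x,p)$ be smooth on $\R^n\times\R$. Let $(x^\star,p^\star)$ be an equilibrium whose Jacobian $J^\star$ has a kernel of dimension $q$, with $0<q<n$. Write its compact singular value decomposition as $J^\star=W\Sigma\Vb^\top$, and let the columns of $V$ be an orthonormal basis of $\ker J^\star$. In the coordinates $x=V\alpha+\Vb\beta$, with $x^\star$ at $(\alpha_0,\beta_0)$, the reduction eliminates $\beta$ through the \emph{range equation}
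\begin{equation}\label{eq:range}
F(\alpha,\beta,p):=W^\top\Phi(V\alpha+\Vb\beta,p)=0 .
\end{equation}

The \emph{region of validity} $\Omega$ is the set of $(\alpha,p)$ for which \eqref{eq:range} has exactly one solution $\beta=\varphi(\alpha,p)$ in all of $\R^{n-q}$, and this solution is nondegenerate, meaning that $D_\beta F$ is invertible there. By the implicit function theorem, $\varphi$ is smooth in the interior of $\Omega$. Over $\Omega$, the equilibria of the full system correspond bijectively to the solutions of the remaining $q$ equations. Uniqueness is the essential requirement: on a regular graph, for example, $\beta=0$ solves \eqref{eq:range} for every $(\alpha,p)$ in the models of Section~\ref{sec:application}.

\subsection{Known Bounds of Validity}

Consider open balls $\mathcal B_\parallel$ of radius $\rpr$ about $(\alpha_0,p^\star)$ and $\mathcal B_\perp$ of radius $\rpp$ about $\beta_0$. Put $M_\perp=\|\Sigma^{-1}\|$, and let $M_\parallel$ be the norm of $D_{(\alpha,p)}F$ at the singular point. Let $L_\parallel$ be the supremum over $\mathcal B_\parallel$ of the distance of $D_{(\alpha,p)}F(\alpha,\beta_0,p)$ from its value at that point. Let $L_\perp$ be the supremum of $\|D_\beta F-\Sigma\|$ over both balls. The Hopfield and firing rate bounds of \cite[Theorems 4.3, 4.6]{gupta25} are the specializations of the condition
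\begin{equation}\label{eq:first}
(M_\parallel+L_\parallel)\rpr<(M_\perp^{-1}-L_\perp)\rpp .
\end{equation}
Let $K_{uu},K_{uv},K_{vv}$ bound the second derivatives of $F$ on these balls, where the subscripts $u$ and $v$ refer to $(\alpha,p)$ and $\beta$. The conditions of \cite[Theorem 3.1]{gupta26} are
\begin{equation}\label{eq:second}
\begin{gathered}
M_\parallel\rpr+\tfrac12K_{uu}\rpr^2<(M_\perp^{-1}-K_{uv}\rpr-\tfrac12K_{vv}\rpp)\rpp,\\
K_{uv}\rpr+K_{vv}\rpp<M_\perp^{-1}.
\end{gathered}
\end{equation}
Either set of conditions produces an implicit map $\mathcal B_\parallel\to\mathcal B_\perp$. Our region $\Omega$ corresponds to $\rpp=\infty$.

\section{General Chord Bounds}\label{sec:general}

We begin with an existence and uniqueness test in terms of slopes. It is a version of an argument from interval analysis \cite{krawczyk,schichl}.

\begin{lemma}\label{lem:chord}
Let $f:U\to\R^l$ be $C^1$ on an open convex set $U\subset\R^l$. Let $Y\subset U$ be compact and convex, and let $\hat y\in Y$. Suppose that $f[y,y']$ is invertible on $U\times Y$, and that $\hat y-f[y,\hat y]^{-1}f(\hat y)\in Y$ for all $y\in Y$. Then $f$ has exactly one zero in $U$. It lies in $Y$ and is nondegenerate.
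\end{lemma}
\begin{proof}
By Brouwer's theorem, $y\mapsto\hat y-f[y,\hat y]^{-1}f(\hat y)$ has a fixed point $y\in Y$. There $f(y)=f(\hat y)+f[y,\hat y](y-\hat y)=0$. Any zero $y'\in U$ satisfies $f[y',y](y'-y)=0$, so $y'=y$. Finally, $Df(y)=f[y,y]$ is invertible.
\end{proof}

Both known bounds are special cases. Take $f=F(\alpha,\cdot,p)$, $U=\mathcal B_\perp$ and $\hat y=\beta_0$. Under \eqref{eq:first} or \eqref{eq:second}, every chord slope is at distance less than $M_\perp^{-1}$ from $\Sigma$, so it is invertible. By Taylor's formula, the left side of \eqref{eq:first}, or of the first line of \eqref{eq:second}, bounds $\|f(\beta_0)\|$. The bracket on the right bounds the least singular value of $f[y,\beta_0]$ from below. Hence a closed ball $Y$ of radius less than $\rpp$ meets the hypotheses.

The lemma only involves chords with one end in $Y$. When the activations saturate, such chords stay shallow even if $U$ is the whole space. We exploit this for the Hopfield and firing rate models
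\begin{align}
\dot x&=-Cx+pAS(x)+b,\label{eq:hop}\\
\dot x&=-Cx+S(pAx+b).\label{eq:fr}
\end{align}
Here $C$ is positive diagonal, $A\in\R^{n\times n}$, $b\in\R^n$, and $S$ acts entrywise through smooth nondecreasing functions $S_i$.

For the rest of this section, assume that $W^\top C\Vb$ is invertible. This is automatic when $A$ is symmetric and all $S_i'>0$. Indeed, then $\ker J^{\star\top}=\Delta\ker J^\star$, where $\Delta$ is the diagonal matrix of slopes at the singular point for \eqref{eq:hop}, and its inverse for \eqref{eq:fr}. If $y\perp\ker J^\star$ and $W^\top Cy=0$, then $Cy=\Delta v$ with $v\in\ker J^\star$. Thus $0=v^\top y=v^\top C^{-1}\Delta v$, and $y=0$.

Put $G=\Vb(W^\top C\Vb)^{-1}W^\top$, and define
\begin{align*}
K&=GA,&\ell&=(I-GC)V\alpha+Gb&&\text{for \eqref{eq:hop}},\\
K&=AG,&\ell&=pA(I-GC)V\alpha+b&&\text{for \eqref{eq:fr}}.
\end{align*}

\begin{lemma}\label{lem:deflate}
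In either model, the solutions of \eqref{eq:range} correspond bijectively, with nondegeneracy preserved, to the solutions of
\begin{equation}\label{eq:deflated}
z=\ell+pKS(z),\qquad z\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
For any vector $y$, the conditions $V^\top x=\alpha$ and $W^\top(y-Cx)=0$ together are equivalent to $x=(I-GC)V\alpha+Gy$. For \eqref{eq:hop}, take $y=pAS(x)+b$ and $z=x$. For \eqref{eq:fr}, take $y=S(z)$ with $z=pAx+b$; the same formula recovers $x$ from $z$. In both cases the identity $\det(I-XY)=\det(I-YX)$ gives
\[
\det(-D_\beta F)=\det(W^\top C\Vb)\det\bigl(I-pK\,DS(z)\bigr).\qedhere
\]
\end{proof}

Principal minor conditions for unique solvability go back to \cite{sandberg}. The next theorem applies them to anchored chords.

\begin{theorem}\label{thm:general}
Consider \eqref{eq:hop} or \eqref{eq:fr} with $W^\top C\Vb$ invertible. Fix $(\alpha,p)$, a trial point $\hat z$ and $\delta\ge0$, and put $\varepsilon=\ell+pKS(\hat z)-\hat z$. Let $H=\diag(h_i)$, with $h_i>0$, satisfy
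\begin{equation}\label{eq:h}
S_i[s,t]\le h_i\quad\text{for }|s-\hat z_i|\le\delta,\ t\in\R .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that all principal minors of $I-pKH$ are positive, and that $\|(I-pKD)^{-1}\varepsilon\|_\infty\le\delta$ for all diagonal $0\le D\le H$. Then $(\alpha,p)\in\Omega$.
\item[(ii)] The hypotheses of (i) hold if, for some $\gamma>0$, we have $H^{-1}-\frac p2(K+K^\top)\succeq\gamma I$ and $(1+\|pK\|/\gamma)\|\varepsilon\|\le\delta$.
\item[(iii)] Suppose that $\varepsilon=0$, $\delta=0$, the $S_i$ are bounded, and some principal minor of $I-pKH$ is negative. Then the $S_i$ can be changed outside any given bounded interval, keeping smoothness, monotonicity and \eqref{eq:h}, so that $(\alpha,p)\notin\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $\det(I-pKD)$ is affine in each entry of $D$. Its values at the vertices of the box $0\le D\le H$ are $1$ and the principal minors of $I-pKH$. It is therefore positive on the box. Apply Lemma~\ref{lem:chord} to $f(z)=z-\ell-pKS(z)$, with $U=\R^n$ and $Y=\{z:\|z-\hat z\|_\infty\le\delta\}$, and then apply Lemma~\ref{lem:deflate}.

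(ii) Let $(I-pKD)y=r$ and $w=Dy$. Since $w^\top y\ge w^\top H^{-1}w$, we have $w^\top r\ge\gamma\|w\|^2$. Hence $\|y\|\le(1+\|pK\|/\gamma)\|r\|$. Taking $r=0$ shows that the determinant never vanishes on the box, so it is positive at the vertices. Taking $r=\varepsilon$ gives the other hypothesis.

(iii) The determinant takes both signs, so it vanishes at some $D$ with $0<D_i<h_i$ for all $i$. Let $y=pKDy$ with $y\ne0$, and let $t$ be large. For each $i$ with $y_i\ne0$, the number $tD_iy_i-S_i(\hat z_i+ty_i)+S_i(\hat z_i)$ has the sign of $y_i$. Add to $S_i$ a smooth monotone step that passes from zero to this number over the last unit of length on the way from $\hat z_i$ to $\hat z_i+ty_i$. The affected chords from $\hat z_i$ have slope at most $D_i+O(1/t)<h_i$. The singular point, $K$ and $\ell$ are unchanged, and both $\hat z$ and $\hat z+ty$ solve \eqref{eq:deflated}.
\end{proof}

With $H=I$ and $\delta$ large, part (ii) gives the classical global reduction of \cite{berger,calneto} for slopes in $[0,1]$. Smaller $h_i$ allow arbitrarily large gains, without symmetry or regularity.

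\begin{corollary}
In the setting of Theorem~\ref{thm:general}, let $S_i=\tanh$ and $R_i=\sum_j|K_{ij}|$. If $|\ell_i|\ge3|p|R_i$ for all $i$, then $(\alpha,p)\in\Omega$.
\end{corollary}
\begin{proof}
Brouwer's theorem gives a solution $\hat z$ of \eqref{eq:deflated}, and $|\hat z_i|\ge2|p|R_i$. Take $\delta=0$ and $h_i=\kappa_\infty(\hat z_i)$. By Lemma~\ref{lem:kappa}(i), $h_i|p|R_i<1$. So $pDK$ has absolute row sums below one for $0\le D\le H$, and $\det(I-pKD)>0$. Theorem~\ref{thm:general}(i) applies.
\end{proof}

\section{Main Results: Optimal Network Regions}\label{sec:main}

Theorem~\ref{thm:general} lets the nodes deviate independently. At a consensus bifurcation the deviations have zero mean, and using this constraint leads to an exact answer.

\begin{assumption}\label{as}
The network has the following properties.
\begin{enumerate}
\item[(i)] $C=dI$, $b=b_0\one$, and every $S_i$ is the same sigmoid $S$.
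\item[(ii)] $A\one=k\one$ and $\pi^\top A=k\pi^\top$ for a positive probability vector $\pi$.
\item[(iii)] The singular point satisfies $x^\star\in\operatorname{span}\one=\ker J^\star$.
\end{enumerate}
\end{assumption}

The weights may be signed and directed. Regular undirected graphs satisfy (ii) with uniform $\pi$. The row-normalized adjacency matrix of any strongly connected digraph satisfies it with the stationary distribution.

In this section orthogonality refers to $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$. The reduction is thus that of Section~\ref{sec:background} in the coordinates $\sqrt{n\pi_i}\,x_i$, which are the original ones when $\pi$ is uniform. We call the network \emph{undirected} if $A$ is self-adjoint. Put $\bar x=\langle x,\one\rangle$ and $Px=x-\bar x\one$. We use $a=\bar x=\alpha/\sqrt n$ as the kernel coordinate.

Let $\lambda_+$ and $\lambda_-$ be the maximum and minimum of $\langle y,Ay\rangle$ over unit vectors $y\perp\one$. For a connected regular graph they are $\lambda_2$ and $\lambda_n$. Define
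\[
N:=\frac1{\min_i\pi_i},\qquad \mu(p):=\frac{\max\{p\lambda_+,\,p\lambda_-\}}{d}.
\]
For uniform $\pi$ we have $N=n$.

\subsection{Hopfield models}

Since $\pi^\top J^\star=0$, the range of $J^\star$ is $\one^\perp$. As $PA=AP$, the range equation of \eqref{eq:hop} reads
\begin{equation}\label{eq:cons}
x=a\one+\tfrac pd\,APS(x).
\end{equation}
It always has the solution $a\one$. This solution is nondegenerate exactly when $I-\frac pdS'(a)A$ is invertible on $\one^\perp$. Let $\Omega_H$ be the set of $(a,p)$ at which it is nondegenerate and is the only solution.

The following inequality is the central step. It says that the worst profile with a given mean has one dissenting node, with all other nodes in agreement. Extremizers of this form are familiar from Jensen-type inequalities for half convex functions \cite{cirtoaje}.

\begin{lemma}\label{lem:cov}
For every sigmoid $S$ and every $x\in\R^n$ with $\bar x=a$,
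\begin{equation}\label{eq:cov}
\|PS(x)\|_\pi^2\le\kappa_N(a)\,\langle Px,PS(x)\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Replacing $x$ by $-x$ and $S(t)$ by $-S(-t)$ if necessary, we may assume $a\ge0$. We may also assume that $x$ is not constant. Put $g(t)=\kappa_N(a)t-S(t)$. This function is concave on $(-\infty,0]$ and convex on $[0,\infty)$. The claim is that $\langle Pg(x),S(x)\rangle\ge0$.

\emph{Step 1: if $s+(N-1)t\ge Na$, then $g[s,t]\ge0$.} Choose $c\in[0,1]$ with $cs+(N-1)ct=Na$. The pair $(cs,ct)$ is one of those in the definition of $\kappa_N(a)$. Since $S'(y)\le S'(cy)$ for all $y$, we get $S[s,t]\le S[cs,ct]\le\kappa_N(a)$.

\emph{Step 2: comparison across a threshold.} For $\min_ix_i\le\tau<\max_ix_i$, let $L=\{i:x_i\le\tau\}$ and $U=\{i:x_i>\tau\}$. Let $t_L,t_U$ be the $\pi$-weighted means of $x_i$ over these sets, and $g_L,g_U$ those of $g(x_i)$. We show that $g_U\ge g_L$.

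We have $t_U>a\ge0$. For $i\in L$,
\[
a\le\pi_ix_i+(1-\pi_i)t_U\le\tfrac1Nx_i+\bigl(1-\tfrac1N\bigr)t_U .
\]
So Step 1 applies to $(s,t_U)$ for every $s\ge\min_ix_i$. It gives
\begin{equation}\label{eq:sep}
g'(t_U)\ge0,\qquad g(s)\le g(t_U)\ \text{ for }\min_ix_i\le s\le t_U .
\end{equation}

If $\tau\ge0$, the values on $U$ lie where $g$ is convex. Jensen's inequality and \eqref{eq:sep} give $g_U\ge g(t_U)\ge g_L$.

If $\tau<0$, the values on $L$ lie where $g$ is concave, so $g_L\le g(t_L)$. Consider the two lines of slope $g'(t_U)$ through $(t_U,g(t_U))$ and through $(t_L,g(t_L))$, and let $T$ be the lower one. By convexity, $T\le g$ on $[0,\infty)$. Also $T(t_L)\le g(t_L)$, so concavity gives $T\le g$ on $[t_L,0]$. All values on $U$ exceed $t_L$. Averaging over $U$ and using \eqref{eq:sep},
\begin{align*}
g_U\ge T(t_U)&=\min\{g(t_U),\ g(t_L)+g'(t_U)(t_U-t_L)\}\\
&\ge g(t_L)\ge g_L .
\end{align*}

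\emph{Step 3: integration over thresholds.} By Step 2,
\[
\langle Pg(x),\one_U\rangle=\pi(U)\pi(L)(g_U-g_L)\ge0
\]
for every $\tau$. The claim follows, because $Pg(x)\perp\one$ and
\[
S(x)=S(\min_ix_i)\one+\int_{\min_ix_i}^{\max_ix_i}\one_{\{i:x_i>\tau\}}\,S'(\tau)\,d\tau .\qedhere
\]
\end{proof}

Next we exhibit the matching obstruction.

\begin{lemma}\label{lem:obstruct}
Under Assumption~\ref{as}, let $U$ be a node set with $\pi(U)=1/m\le1/2$ and $AP\one_U=\lambda P\one_U$. If $p\lambda\kappa_m(a)\ge d$, then $(a,p)\notin\Omega_H$.
\end{lemma}
\begin{proof}
Let $x$ equal $a-(m-1)t$ on $U$ and $a+t$ elsewhere. Then $\bar x=a$ and $Px=-mtP\one_U$. Also $PS(x)=\chi(t)Px$, where $\chi(t)=S[a-(m-1)t,a+t]$. The continuous function $\chi$ has maximum $\kappa_m(a)$ and tends to zero at infinity. So $p\lambda\chi(t)=d$ for some $t$. If $t\ne0$, then $x$ is a second solution of \eqref{eq:cons}. If $t=0$, then $a\one$ is degenerate.
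\end{proof}

With $U$ a single node of least weight, the same profiles show that the constant in \eqref{eq:cov} is best possible. We can now state the main theorem, in terms of the regions
\begin{align*}
\mathcal I&:=\{(a,p):\mu(p)\,\kappa_N(a)<1\},\\
\mathcal O&:=\{(a,p):\mu(p)\,S'(a)<1\}.
\end{align*}

\begin{theorem}\label{thm:hop}
Consider the Hopfield model \eqref{eq:hop} under Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] $\mathcal I\subset\Omega_H$, and $\varphi=0$ there.
\item[(ii)] If the network is undirected, then $\Omega_H\subset\mathcal O$.
\item[(iii)] If the network is undirected, then $\mathcal I$ equals the intersection of the sets $\Omega_H$ over all undirected networks with real weights and the same $\pi$, $k$ and spectrum. For $A=\lambda I+(k-\lambda)\one\pi^\top$ we have $\Omega_H=\mathcal I$.
\item[(iv)] Let $S=\tanh$, $b_0=0$, $p\ne0$ and $0<\mu<1/S'(a)$. For all large $n$ there is an undirected network with positive weights and uniform $\pi$ for which $\mu(p)=\mu$ and $(a,p)\in\Omega_H$.
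\end{enumerate}
\end{theorem}

Part (iii) says that even the entire spectrum cannot certify more than $\mathcal I$. Part (iv) says that, for $\tanh$, no stronger necessary condition in terms of $a$ and $\mu(p)$ exists.

\begin{proof}
(i) Let $(a,p)\in\mathcal I$, let $x$ solve \eqref{eq:cons}, and put $w=PS(x)$. Then $\langle Px,w\rangle=\frac pd\langle Aw,w\rangle\le\mu(p)\|w\|_\pi^2$. Lemma~\ref{lem:cov} gives $\|w\|_\pi^2\le\mu(p)\kappa_N(a)\|w\|_\pi^2$. Hence $w=0$ and $x=a\one$. Since $0<S'(a)\le\kappa_N(a)$, we also have $\mu(p)S'(a)<1$. So the quadratic form of $I-\frac pdS'(a)A$ is positive definite on $\one^\perp$, and the solution is nondegenerate.

(ii) Put $B=\frac pdAP$, which is self-adjoint and has $\mu(p)$ as an eigenvalue on $\one^\perp$. If $\mu(p)S'(a)=1$, then $a\one$ is degenerate. Suppose that $\mu(p)S'(a)>1$, and consider the energy of \cite{hopfield},
\[
\mathcal E(y)=\sum_i\pi_i\int_{S(a)}^{y_i}\bigl(S^{-1}(s)-a\bigr)\,ds-\tfrac12\langle y,By\rangle .
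\]
Choose $R>\sup_x\|BS(x)\|_\infty$ and minimize $\mathcal E$ over the box $[S(a-R),S(a+R)]^n$. The derivative $\partial_i\mathcal E=\pi_i(S^{-1}(y_i)-a-(By)_i)$ is positive on the upper $i$-th face and negative on the lower one. A minimizer $y$ is therefore interior, and $S^{-1}(y)$ solves \eqref{eq:cons}. At $S(a)\one$ the Hessian $S'(a)^{-1}I-B$ has a negative eigenvalue. So $y\ne S(a)\one$, and there is a second solution.

(iii) All the networks in question have the same $\mathcal I$, so one inclusion is (i). Let $(a,p)\notin\mathcal I$, and choose $\lambda\in\{\lambda_+,\lambda_-\}$ with $p\lambda=d\mu(p)$. Let $i$ be a node of least weight. Conjugate $A$ by an orthogonal map that fixes $\one$ and sends a $\lambda$-eigenvector in $\one^\perp$ to a multiple of $Pe_i$. This preserves self-adjointness, the spectrum and Assumption~\ref{as}. Lemma~\ref{lem:obstruct} with $U=\{i\}$ excludes $(a,p)$ for the new network. For $A=\lambda I+(k-\lambda)\one\pi^\top$, the vector $Pe_i$ is already an eigenvector.

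(iv) Take $n\ge3$ with $\mu S'(a)+6\mu^2/n<1$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $e_1-e_2$ and $P(e_1+e_2)$. Put
\[
A=\tfrac dp(\mu\Pi-n\Pi')+\tfrac kn\one\one^\top ,
\]
with $k$ so large that all entries are positive. Then $k$ is a simple eigenvalue, Assumption~\ref{as} holds at $(0,d/k)$, and $\mu(p)=\mu$. As in (i), $a\one$ is nondegenerate.

Any solution of \eqref{eq:cons} has the form $(c+t,c-t,x_0,\dots,x_0)$. With $s=\frac12(S(c+t)+S(c-t))$, it satisfies
\begin{gather*}
2t=\mu\bigl(S(c+t)-S(c-t)\bigr),\\
c-x_0=-n\bigl(s-S(x_0)\bigr),\qquad a=x_0+\tfrac2n(c-x_0).
\end{gather*}
The first equation gives $|t|\le\mu$. The second gives $|c-x_0|\le|t|$, since otherwise its two sides have opposite signs. Hence $|s-S(x_0)|\le\mu/n$ and $|x_0-a|\le2\mu/n$, so $|s-S(a)|\le3\mu/n$.

Suppose that $t\ne0$. By the first equation, $\mu$ is the average of the convex function $(S^{-1})'(y)=1/(1-y^2)$ over an interval with midpoint $s$. Thus $1\le\mu(1-s^2)\le\mu S'(a)+6\mu^2/n$, a contradiction. So $t=0$ and $c=x_0=a$.
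\end{proof}

\subsection{Firing Rate models}

Let $\Omega_F$ be the region of validity of \eqref{eq:fr} in the coordinates $(a,p)$. We keep the notation $\Omega_H$ for the set defined by \eqref{eq:cons}, which does not involve $b_0$.

\begin{theorem}\label{thm:fr}
Consider the firing rate model \eqref{eq:fr} under Assumption~\ref{as}, and put $\zeta=pka+b_0$. Then $(a,p)\in\Omega_F$ if and only if $(\zeta,p)\in\Omega_H$. In particular, $\mu(p)\kappa_N(\zeta)<1$ is sufficient for validity. For undirected networks this condition is optimal in the sense of Theorem~\ref{thm:hop}(iii), and $\mu(p)S'(\zeta)<1$ is necessary.
\end{theorem}
\begin{proof}
The range equation is $x=a\one+\frac1dPS(z)$ with $z=pAx+b_0\one$. These two formulas give a bijection between its solutions and those of $z=\zeta\one+\frac pdAPS(z)$. The solution $x=a\one$ corresponds to $z=\zeta\one$. Each is nondegenerate exactly when $I-\frac pdS'(\zeta)A$ is invertible on $\one^\perp$. The proofs of Theorem~\ref{thm:hop}(i)--(iii) concern only \eqref{eq:cons}, and give the remaining claims.
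\end{proof}

\section{Application to Consensus Bifurcations}\label{sec:application}

We turn to the nonlinear opinion dynamics (NOD) models
\begin{align}
\dot x&=-dx+uA\tanh(x),\label{eq:nodh}\\
\dot x&=-dx+\tanh(uAx),\label{eq:nodf}
\end{align}
where $A$ is the adjacency matrix of a connected simple undirected graph. Both are reduced at the pitchfork $(x^\star,u^\star)=(0,d/\lambda_1)$.

\subsection{NOD on regular graphs}

Let the graph be $k$-regular, and put $\lambda'=\max\{|\lambda_2|,|\lambda_n|\}$. The radii certified in \cite[Theorem 5.1]{gupta25} satisfy
\[
\rpr<r_0:=\frac{d(k-\lambda_2)}{k\lambda'}.
\]
In such a ball $u>-d/\lambda'$, and also $u<d/\lambda_2$ when $\lambda_2>0$. The ball therefore lies in the strip $\mu(u)<1$, and it reaches only mean opinions $|a|<r_0/\sqrt n$. The next result contains the whole strip and continues past it.

To test sharpness on simple graphs we use \emph{net graphs} \cite{bruck}. For a prime $m\ge3$, choose $j$ of the $m+1$ directions in $\mathbb F_m^2$, with $2\le j\le m-1$. Join two points when the line through them has a chosen direction. This gives a connected regular graph on $n=m^2$ nodes.

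\begin{theorem}\label{thm:regular}
On a connected simple $k$-regular graph, put $\zeta=a$ for \eqref{eq:nodh} and $\zeta=uka$ for \eqref{eq:nodf}. The reduction is valid at $(a,u)$ whenever
\begin{equation}\label{eq:regular}
\mu(u)\,\kappa_n(\zeta)<1 .
\end{equation}
This holds if $\mu(u)<1$, and otherwise if \eqref{eq:closed} holds with $\mu=\mu(u)$ and with $\zeta$ in place of $a$. On the complete graph, \eqref{eq:regular} is also necessary. On a net graph, validity requires $(1-n^{-1/2})\,\mu(u)\kappa_n(\zeta)<1$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorems~\ref{thm:hop} and \ref{thm:fr} and Lemma~\ref{lem:kappa}. The complete graph is the case $\lambda=-1$ of Theorem~\ref{thm:hop}(iii).

For a net graph, let $\Pi_l$ be the operator that averages over the lines of direction $l$. Lines of different directions meet once, so $\Pi_l\Pi_{l'}=\one\one^\top/n$ for $l\ne l'$. On $\one^\perp$ these are $m+1$ mutually orthogonal projections of rank $m-1$, and they sum to the identity. The matrix $A$ is the sum of $m\Pi_l-I$ over the chosen directions. Hence $\lambda_2=m-j$ and $\lambda_n=-j$. Each has an eigenvector $P\one_U$ with $U$ a line, of a chosen or an unchosen direction respectively. By Lemma~\ref{lem:obstruct}, validity requires $\mu(u)\kappa_m(\zeta)<1$. By Lemma~\ref{lem:kappa}, $\kappa_m\ge(1-1/m)\kappa_n$.
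\end{proof}

The regions are large enough to follow the pitchfork globally. They also distinguish the two models, for which \cite{gupta25} obtains the same radius $r_0$.

\begin{corollary}\label{cor:branch}
Let the graph be connected, simple and $k$-regular.
\begin{enumerate}
\item[(i)] If $\lambda_2\le k/2$, then in both models the two nonzero consensus branches lie in the region of validity for all $u>d/k$. The constant $1/2$ cannot be increased.
\item[(ii)] $\Omega_F$ contains the whole line $\{a\}\times\R$ whenever $|a|\ge2\lambda'/(dk)$, while $\Omega_H$ contains no such line.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) In either model, the branches are given by $uk/d=\zeta/\tanh\zeta$ with $\zeta\ne0$. Along them,
\[
\mu(u)\kappa_\infty(\zeta)=\frac{\lambda_2}k\cdot\frac{\zeta\,\kappa_\infty(\zeta)}{\tanh\zeta}.
\]
By Lemma~\ref{lem:kappa}(i), the last factor lies in $(0,2)$ and tends to $2$ as $u\to\infty$. This proves the first claim.

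For the second, take the Cartesian product of complete graphs on $m+5$ and $m$ nodes. It has $k=2m+3$ and $\lambda_2=m+3$. If $U$ is a copy of the larger factor, then $\pi(U)=1/m$ and $P\one_U$ is an eigenvector for $\lambda_2$. Along the branches,
\[
\liminf_{u\to\infty}\mu(u)\kappa_m(\zeta)\ge2\Bigl(1-\frac1m\Bigr)\frac{m+3}{2m+3}>1
\]
for $m\ge7$. By Lemma~\ref{lem:obstruct}, the branches leave the region of validity. Finally, $\lambda_2/k\to1/2$ as $m\to\infty$.

(ii) The case $u=0$ is immediate. For $u\ne0$, Lemma~\ref{lem:kappa} gives $\mu(u)\kappa_n(uka)<2\lambda'/(dk|a|)\le1$. For \eqref{eq:nodh}, note that $\lambda_n<0$. So $\mu(u)\to\infty$ as $u\to-\infty$, and Theorem~\ref{thm:hop}(ii) applies.
\end{proof}

\subsection{NOD on Erd\H{o}s--R\'enyi graphs}

On an irregular graph, \eqref{eq:nodh} does not satisfy Assumption~\ref{as}, and the implicit map need not vanish. Theorem~\ref{thm:general} nevertheless recovers the limiting form of \eqref{eq:regular}.

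\begin{theorem}
Fix $\rho\in(0,1)$ and a compact set $\mathcal C\subset\{(a,\nu):|\nu|\kappa_\infty(a)<1\}$. Let each edge be present independently with probability $\rho$, and put $\sigma=2\sqrt{n\rho(1-\rho)}$. With probability tending to one as $n\to\infty$, the reduction of \eqref{eq:nodh} is valid at $(\alpha,u)=(a\sqrt n,\nu d/\sigma)$ for all $(a,\nu)\in\mathcal C$.
\end{theorem}
\begin{proof}
Put $\xi=\one/\sqrt n$ and $P=I-\xi\xi^\top$, and write
\[
A=\rho n\,\xi\xi^\top-\rho I+\sigma E .
\]
The symmetric matrix $E$ has zero diagonal. Its entries above the diagonal are independent, centred, bounded by $O(n^{-1/2})$ and of variance $1/(4n)$. For such matrices, $\|E\|\to1$ in probability \cite{furedi}. All estimates below hold in probability, uniformly on $\mathcal C$.

\emph{Step 1: $\|E^j\xi\|_\infty=o(1)$ for each fixed $j$.} For a node $i$, put $y=Ee_i$ and write $E=E_i+ye_i^\top+e_iy^\top$. The matrix $E_i$ has zero $i$-th row and column and is independent of $y$. Also $\|E_i\|,\|y\|\le\|E\|$. Expanding $e_i^\top E^j\xi$ gives $3^j$ terms. Each is a factor of size at most $\max\{1,\|E\|\}^j$, multiplied by $e_i^\top E_i^l\xi$ or $y^\top E_i^l\xi$ for some $l\le j$. The former is $0$ or $n^{-1/2}$. The latter is $O(\sqrt{\log n/n})$ for all $i$ simultaneously, by Hoeffding's inequality conditional on $E_i$ and a union bound.

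\emph{Step 2: the kernel vector.} By Weyl's inequality, $\lambda_1=\rho n+O(\sqrt n)$ and it is simple. The eigenvalue equation shows that the positive unit eigenvector $V$ is proportional to $(I-\eta E)^{-1}\xi$, where $\eta=\sigma/(\lambda_1+\rho)=O(n^{-1/2})$. Hence $V=\xi+\eta PE\xi+O(1/n)$. In the Euclidean and spectral norms, it follows that
\begin{align*}
v&:=\sqrt n\,V-\one=\sqrt n\,\eta\,PE\xi+o(1),\\
B&:=\sigma^{-1}(I-VV^\top)A(I-VV^\top)=PEP+o(1).
\end{align*}
Thus $\|v\|=O(1)$ and $\|B\|\le1+o(1)$. Up to $o(1)$, the vector $B^jv$ is a combination of $\xi,\dots,E^{j+1}\xi$ with $O(1)$ coefficients. By Step 1, $\|B^jv\|_\infty=o(1)$ for each fixed $j$.

\emph{Step 3: a trial point.} Equation \eqref{eq:deflated} is $z=a(\one+v)+\nu BS(z)$, and $B\one=-Bv$. Put $\hat z=a\one+w$, where
\[
w=\bigl(I-\nu S'(a)B\bigr)^{-1}\bigl(av-\nu S(a)Bv\bigr).
\]
On $\mathcal C$, $|\nu|S'(a)$ is bounded by a constant below one. The Neumann series therefore converges geometrically, and Step 2 gives $\|w\|=O(1)$ and $\|w\|_\infty=o(1)$. The residual is
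\[
\varepsilon=\nu B\bigl(S(\hat z)-S(a)\one-S'(a)w\bigr),
\]
so $\|\varepsilon\|=O(\|w\|_\infty\|w\|)=o(1)$.

By compactness, we can fix $\delta,\gamma>0$ such that $h=\kappa_\infty(a)+2\delta$ satisfies $h^{-1}-|\nu|\ge2\gamma$ on $\mathcal C$. Since $|S''|\le1$, the matrix $H=hI$ satisfies \eqref{eq:h} once $\|w\|_\infty\le\delta$. With probability tending to one, $H^{-1}-\nu B\succeq\gamma I$ and $(1+\|\nu B\|/\gamma)\|\varepsilon\|\le\delta$. Theorem~\ref{thm:general}(ii) completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

For undirected consensus networks with identical sigmoidal nodes, the region of validity lies between a chord region and a tangent region, and the chord region is exactly what the spectrum guarantees. Its boundary is set by a single dissenting node. Past the second bifurcation, the reduction survives wherever the mean state is far enough into saturation.

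The optimality statements concern uniqueness with $\rpp=\infty$ and range over classes of networks. An individual graph may have a larger region than $\mathcal I$, and we have not determined the best region for simple graphs of a fixed degree. For Erd\H{o}s--R\'enyi graphs we proved only sufficiency, at fixed edge density. Their exact boundary and the sparse case remain open.

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 81, 1984.
\bibitem{wilson} H. R. Wilson and J. D. Cowan, ``Excitatory and inhibitory interactions in localized populations of model neurons,'' \emph{Biophys. J.}, vol. 12, 1972.
\bibitem{gray} R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, ``Multiagent decision-making dynamics inspired by honeybees,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
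\bibitem{bizyaeva} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{gs} M. Golubitsky and D. G. Schaeffer, \emph{Singularities and Groups in Bifurcation Theory}, vol. I. Springer, 1985.
\bibitem{gupta24} P. Gupta, A. Bizyaeva, and R. Banavar, ``Estimates on the domain of validity for Lyapunov--Schmidt reduction,'' arXiv:2406.00066, 2024.
\bibitem{jindal} A. Jindal, D. Chatterjee, and R. Banavar, ``Estimates of the size of the domain of the implicit function theorem: a mapping degree-based approach,'' \emph{Math. Control Signals Syst.}, vol. 36, 2024.
\bibitem{gupta25} P. Gupta, R. Banavar, and A. Bizyaeva, ``Bounds of validity for bifurcations of equilibria in a class of networked dynamical systems,'' arXiv:2510.10215, 2025. Theorem numbers refer to the revised version.
\bibitem{gupta26} P. Gupta, R. Banavar, and A. Bizyaeva, ``Explicit second-order bounds on the domain of validity for Lyapunov--Schmidt reduction,'' arXiv:2609.24717, 2026.
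\bibitem{berger} M. S. Berger and E. Podolak, ``On the solutions of a nonlinear Dirichlet problem,'' \emph{Indiana Univ. Math. J.}, vol. 24, 1975.
\bibitem{calneto} J. Cal Neto and C. Tomei, ``Numerical analysis of semilinear elliptic equations with finite spectral interaction,'' arXiv:1107.5783, 2011.
\bibitem{fontan} A. Fontan and C. Altafini, ``Multiequilibria analysis for a class of collective decision-making networked systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{cluster} ``From consensus to robust clustering: Multi-agent systems with nonlinear interactions,'' arXiv:2511.21228, 2025.
\bibitem{krawczyk} R. Krawczyk and A. Neumaier, ``Interval slopes for rational functions and associated centered forms,'' \emph{SIAM J. Numer. Anal.}, vol. 22, 1985.
\bibitem{schichl} H. Schichl and A. Neumaier, ``Exclusion regions for systems of equations,'' \emph{SIAM J. Numer. Anal.}, vol. 42, 2004.
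\bibitem{sandberg} I. W. Sandberg and A. N. Willson, Jr., ``Some theorems on properties of DC equations of nonlinear networks,'' \emph{Bell Syst. Tech. J.}, vol. 48, 1969.
\bibitem{cirtoaje} V. C\^{\i}rtoaje and A. Baiesu, ``An extension of Jensen's discrete inequality to half convex functions,'' \emph{J. Inequal. Appl.}, 2011.
\bibitem{bruck} R. H. Bruck, ``Finite nets. II. Uniqueness and imbedding,'' \emph{Pacific J. Math.}, vol. 13, 1963.
\bibitem{furedi} Z. F\"uredi and J. Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, vol. 1, 1981.
\end{thebibliography}

\end{document}
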